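# An alternating rescaling algorithm for compressed sensing with arbitrarily ill-conditioned matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We propose a randomized greedy algorithm for compressed sensing, called *alternating rescaling pursuit* (ARP). It is designed for $s$-sparse signals whose support is arbitrary and whose amplitudes have a bounded density, such as Gaussian signals. Firstly, ARP recovers such a signal exactly, with high probability, from every $m\times n$ matrix in which any $k=s^7n^{o(1)}$ columns are linearly independent. Thus any restricted isometry constant $\delta_k<1$ suffices, and the cost is polynomial in $m$, $n$ and $\log\frac1{1-\delta_k}$. Secondly, the recovery is stable under noise when $k$ is larger by a logarithmic factor. Finally, under Gaussian noise of variance $\sigma^2$ and with no assumption on the matrix, ARP attains mean squared prediction error $\sigma^2s^7n^{o(1)}/m$, up to the logarithm of the signal-to-noise ratio. To our knowledge these are the first polynomial-time guarantees of this kind in which both the matrix and the support are worst-case.

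## I. Introduction

Compressed sensing (CS) [1], [2] seeks an $s$-sparse vector $x\in\mathbb R^n$ from measurements $b=Ax$, where $A\in\mathbb R^{m\times n}$ and $m\ll n$. If any $2s$ columns of $A$ are linearly independent, then $x$ is the unique solution of the $\ell_0$ minimization problem [3]
$$\min\|z\|_0\quad\text{s.t.}\quad Az=b .$$
Exhaustive search solves this problem at cost $n^{O(s)}$.

Efficient methods ask for much more than linear independence. For $\ell_1$ minimization, the sharp condition in terms of the *restricted isometry property* (RIP) is $\delta_k<\sqrt{1-s/k}$ for $k\ge4s/3$ [4]. It forces the restricted condition number $(1+\delta_k)/(1-\delta_k)$ to be less than $4k/s$. The guarantees for iterative hard thresholding [5] and hard thresholding pursuit [6] also bound this number. There is evidence that conditioning is a real obstacle for worst-case signals. Zhang, Wainwright and Jordan [7] prove a conditional lower bound for efficient estimators with sparse output, and Gupte, Vafa and Vaikuntanathan [8] reduce lattice problems to ill-conditioned sparse regression.

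In [9], Song and Xia derived alternating direction algorithms that reuse past residuals. In their experiments, alternating direction pursuit reaches sparsity 66 on Gaussian signals but only 38 on constant amplitude signals with random signs (CARS signals). Their RIP theorem does not distinguish the two classes. A related algorithm with memory performs well on strongly coherent matrices, where its RIP theory does not apply [10]. These observations raise a basic question: *if the amplitudes are Gaussian, does efficient recovery need a well-conditioned matrix at all?*

Earlier results restrict either the matrix or the support. The average-case analyses [11], [12] assume incoherence and a random support. Preconditioning handles structured covariances [13], [14], but preconditioned Lasso fails in general [13]. Perturbed coefficients are used in [15] for the dictionary of Boolean parities, at a cost exponential in $s$. The closest result is due to Chandrasekaran, Meka and Stavropoulos [16]. They obtain small prediction error in polynomial time from $\mathrm{poly}(s,\log n)$ samples for an arbitrary matrix, provided that the support is uniformly random.

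In this paper we answer the question in the negative, for every support. Firstly, we introduce ARP, which keeps its memory of past iterations in column weights and in a rescaling of the measurement space. Then we prove exact recovery when any $s^7n^{o(1)}$ columns are independent, together with a stable version. Finally, we bound the prediction error for arbitrary matrices. The signal model is incomparable with that of [16], which allows arbitrary amplitudes and has a better dependence on $n$. The results do not replace the RIP theorems for well-conditioned matrices, which need only order $O(s)$.

Notations: The columns of $A$ are $a_1,\dots,a_n$. After multiplying $A$ and $b$ by a constant, we assume $\|a_j\|\le1$. Here $\|\cdot\|$ is the Euclidean or spectral norm. For an index set $C$, $A_C$ is the submatrix of columns in $C$, $\overline C$ is the complement, and $x_C$ is $x$ with the entries outside $C$ set to zero. $P_V$ is the orthogonal projection onto a subspace $V$. Costs count operations in exact real arithmetic, including square roots and uniform random draws. Put
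$$E=\exp\sqrt{\ln n\,\ln\ln n}=n^{o(1)} .$$

We consider the general CS model
$$b=Ax+e, \tag{1}$$
where $x$ is a random $s$-sparse vector and the noise $e$ is independent of $x$. Any fixed vector $e$ is allowed.

## II. Alternating rescaling pursuit

### A. Rescaling and reweighting

A greedy algorithm looks for a column that is correlated with $b$. If $A$ is ill-conditioned, that column may well be wrong. But unless the terms of $Ax$ nearly cancel, it is correlated with *some* correct column. ARP therefore increases the weights of all columns correlated with the selected one.

This helps only if those columns carry a small share of the total weight. ARP ensures this by contracting the measurement space along every direction in which the weighted, normalized columns concentrate. The rescaling is a one-sided form of Forster's radial isotropic position [17], [18], and the weight argument follows Clarkson [19]. Isotropic position has been combined with reweighting before, for point location [20].

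The difficulty is that the rescaling depends on earlier selections, and hence on $x$. It could therefore create the very cancellation that random amplitudes should prevent. To limit this dependence, ARP selects a column at random, with probability proportional to an even power of its correlation, in the manner of the exponential mechanism [21].

### B. The iteration steps

Let $\varepsilon\in(0,1)$ be a failure probability, and let $\rho\ge1$ be the density bound of Definition 2 below. Set
$$h=\Big\lceil\sqrt{\tfrac{\ln n}{\ln\ln n}}\Big\rceil,\quad K=n^{1/h},\quad L=sh+1,\quad
\eta=\frac{\varepsilon}{\rho s^2E^6},\quad\theta=\frac{\eta}{8hL},\quad\tau=\frac{\theta^2}{KL}. \tag{2}$$
Let $\nu\in(0,1/2]$ be an accuracy parameter. For the current matrix $T\in\mathbb R^{m\times m}$, the *active* indices and their directions are
$$J=\{j:\|Ta_j\|\ge\nu\},\qquad u_j=Ta_j/\|Ta_j\|\quad(j\in J).$$
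They are updated whenever $T$ changes.

**Algorithm 1: Alternating rescaling pursuit (ARP)**

Input: $A,b,s,\rho,\varepsilon,\nu$, and a list size $k$ for recovery.

Initialization: $T=I$, $V=\{0\}$, and $w_j=1/n$ for all $j$.

Iteration: Repeat the following steps $L$ times.

1. While some unit vector $v$ satisfies $\sum_{j\in J}w_j\langle u_j,v\rangle^2>\tau$, choose one by a fixed rule and perform the *contraction*
$$T\leftarrow(I-\tfrac12vv^{\mathsf T})T,\qquad V\leftarrow V+\mathbb Rv.$$
2. Select $j\in J$ with probability proportional to $\langle u_j,Tb\rangle^{2h}$. If none of these numbers is positive, go to the output.
3. Set $w_l\leftarrow Kw_l$ for every $l\in J$ with $|\langle u_l,u_j\rangle|\ge\theta$.

Output for recovery: Let $C$ consist of $k$ indices with the smallest $\|Ta_j\|$. Return the least squares solution $\hat x$ supported in $C$.

Output for prediction: Return $\tilde x=A^\dagger P_Vb$.

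The following lemma holds for every sequence of selections. Its proof is in the supplementary.

**Lemma 1.** *At any time, let $N$ be the number of contractions made so far.*

1. *We have $\|T\|\le1$, $\det T=2^{-N}$, $\operatorname{range}(I-T)\subseteq V$ and $\dim V\le N$. No norm $\|Ta_j\|$ ever increases.*
2. *Each weight is multiplied at most $h$ times, and $\sum_jw_j\le2$.*
3. *$N\le6\tau^{-1}\ln(2/\nu)$.*

Symmetric Gaussian elimination on $\tau I-\sum_{j\in J}w_ju_ju_j^{\mathsf T}$ either finds a vector $v$ for step 1 or shows that none exists. By Lemma 1, ARP therefore costs
$$O\big(\tau^{-1}m^2(m+n)\ln(2/\nu)\big) \tag{3}$$
operations.

## III. Theoretical analysis

This section states the guarantees for ARP. The proofs are deferred to the supplementary.

**Definition 1** ([2]). The restricted isometry constant $\delta_k$ is the least $\delta\ge0$ such that $(1-\delta)\|z\|^2\le\|Az\|^2\le(1+\delta)\|z\|^2$ for all $k$-sparse $z$.

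Only the lower bound matters here. For $k\le n$, put $\lambda_k=\min_{|C|=k}\lambda_{\min}(A_C^{\mathsf T}A_C)$. Then $1-\delta_k\le\lambda_k\le1$, and $\lambda_k>0$ means exactly that any $k$ columns are linearly independent.

**Definition 2.** A random vector $x$ is a *$\rho$-smooth $s$-sparse signal* if there are a fixed set $S$ with $1\le|S|\le s$ and fixed numbers $M_i>0$, $i\in S$, such that:

- $x_i=0$ for $i\notin S$, and $x_i=M_ig_i$ with $|g_i|\le1$ for $i\in S$;
- the conditional law of each $g_i$, given the others, has a density bounded by $\rho$.

We write $M=\sum_{i\in S}M_i$ and $R=M/\min_{i\in S}M_i$.

The set $S$ and the numbers $M_i$ may depend on $A$ in any way, and they are unknown to the algorithm. From now on we assume that $s\le n$, that $\rho/\varepsilon\le n$, and that $n$ exceeds an absolute constant. Put
$$k_0=\big\lceil(\rho/\varepsilon)^2s^7E^{14}\big\rceil .$$
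Lemma 2 below gives $\tau^{-1}\le k_0$, so the cost (3) is polynomial in $m$, $n$ and $\ln(1/\nu)$.

**Theorem 1.** *Consider the model (1) with a $\rho$-smooth $s$-sparse signal.*

1. *Suppose that $e=0$, $k=k_0\le n$ and $\lambda_k>0$. If $\nu\le\lambda_k/(kR)^2$, then $\hat x=x$ with probability at least $1-\varepsilon$.*
2. *Suppose that $k_0\ln(2/\nu)\le k\le n$ and $\lambda_k>0$. Then, with probability at least $1-\varepsilon$,*
$$\|\hat x-x\|\le\frac{k}{\lambda_k}\big(\|e\|+\nu M\big).$$

In part 1, the order $k$ does not depend on the conditioning of $A$ or on the dynamic range $R$. They affect only the cost, through their logarithms. They need not be known either. One can run ARP with $\nu=2^{-1},2^{-2},2^{-4},\dots$ until $\hat x$ is $s$-sparse and $A\hat x=b$. Such an output equals $x$, because $k\ge2s$.

For Gaussian signals we obtain the following corollary.

**Corollary 1.** *Let $k=\lceil s^7E^{17}\rceil\le n$, and let $A$ be any matrix with $\delta_k<1$. Let $x$ have independent standard Gaussian entries on any fixed set of $s$ indices, and let $b=Ax$. Then ARP recovers $x$ exactly with probability at least $1-2/E$, at a cost polynomial in $m$, $n$ and $\ln\frac1{1-\delta_k}$.*

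Without linear independence, $x$ may not be identifiable, but $Ax$ can still be estimated.

**Theorem 2.** *Consider the model (1) with an arbitrary matrix $A$, a $\rho$-smooth $s$-sparse signal and $e\sim\mathcal N(0,\sigma^2I)$. If $\nu\le\min\{1/2,\sigma/M\}$, then with probability at least $1-2\varepsilon$,*
$$\frac1m\|A\tilde x-Ax\|^2\le\frac{\sigma^2k_0\ln(2/\nu)}{m}.$$

The estimate $\tilde x$ need not be sparse. Exhaustive search attains $O(\sigma^2s\ln n/m)$. The usual bounds for the Lasso depend polynomially either on a restricted eigenvalue or on the size of the signal. The bound in Theorem 2 is independent of the former and logarithmic in the latter.

## IV. Examples

*Perturbed signals.* Let $\bar x$ be any nonzero $s$-sparse vector. Multiply its entries by independent factors that are uniform on $[1-\gamma,1+\gamma]$, where $0<\gamma\le1$. The result is $(1/\gamma)$-smooth, with $M_i=2|\bar x_i|$. Thus a relative perturbation of size $n^{-o(1)}$ suffices for both theorems with $k_0=s^7n^{o(1)}$. This is smoothed analysis in the sense of [22], with neither the matrix nor the support perturbed.

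*Correlated measurements.* Suppose that the rows of $A$ are independent Gaussian vectors with any nonsingular covariance, before normalization. Then $\lambda_k>0$ almost surely for $k\le\min\{m,n\}$. Hence $s^7n^{o(1)}$ noiseless measurements suffice for Gaussian signals, whatever the covariance.

*A failure of $\ell_1$ minimization.* Let $A$ contain an orthonormal basis and $s+1$ almost identical unit columns, $s$ of which carry a Gaussian signal. Perturb $A$ slightly, so that any $m$ columns are independent. Then $b$ has a representation whose $\ell_1$ norm is close to $|\sum_ix_i|$. As the $s+1$ columns approach each other, the failure probability of $\ell_1$ minimization is at least $1-2^{1-s}-o(1)$. Theorem 1 still applies when $m\ge k_0$.

## V. Conclusions

We have shown that, for sparse signals with smooth amplitudes, linear independence of any $s^7n^{o(1)}$ columns is enough for efficient recovery, and that efficient prediction needs no condition on the matrix.

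The results are asymptotic. The parameters (2) are far from practical, and we report no experiments. It remains open whether the exponent $7$ can be brought close to $1$, and whether $n^{o(1)}$ can be replaced by a power of $\log n$. CARS signals have no density and are not covered.

## Supplementary: proofs of the lemmas and theorems

### A. Proof of Lemma 1

The matrix $I-\frac12vv^{\mathsf T}$ has norm at most $1$ and determinant $1/2$. A contraction changes $T$ by a matrix whose range lies in $\mathbb Rv$. This proves part 1.

After step 1, taking $v=u_j$ gives
$$\sum_{l\in J}w_l\langle u_l,u_j\rangle^2\le\tau\qquad(j\in J). \tag{4}$$
In particular, every active index has $w_j\le\tau<1$. A weight that has been multiplied $h$ times equals $K^h/n=1$, so it is never multiplied again. By (4), the weights multiplied in step 3 sum to at most $\tau/\theta^2$. Each iteration therefore adds at most $K\tau/\theta^2=1/L$ to the total weight. This proves part 2.

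If $j$ is active, a contraction multiplies $\|Ta_j\|^2$ by $1-\frac34\langle u_j,v\rangle^2$ and leaves $\|Ta_j\|\ge\nu/2$. Initially $\|Ta_j\|\le1$. Taking logarithms, the sum of $\langle u_j,v\rangle^2$ over all contractions at which $j$ is active is at most $\frac83\ln(2/\nu)$.

Now sum the inequality in step 1 over the $N$ contractions, and bound each weight by its current value. This gives
$$N\tau\le\tfrac83\ln(2/\nu)\sum_jw_j\le6\ln(2/\nu).$$
This proves part 3, and also shows that step 1 terminates. ∎

### B. Two auxiliary lemmas

Define
$$\Lambda=(h+1)\ln\big(1+nL^2(2s/\eta)^{2h}\big).$$

**Lemma 2.** *The parameters satisfy*
$$Ln^{-3}\le\varepsilon/2,\qquad 42\,\rho sLK^2\eta\,(1+\Lambda)^h\le\varepsilon/2, \tag{5}$$
$$100/\tau\le k_0,\qquad 200\,s^2L\ln n/\eta^2\le k_0. \tag{6}$$

*Proof.* We have $L\le2sh$, $K\le E$ and $(\ln n)^h\le E\ln n$. Also, $E$ eventually exceeds every fixed power of $\ln n$.

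The first inequality in (5) follows from $\varepsilon\ge1/n$ and $s\le n$.

For large $n$ we have $1/\eta\le n^4$, so $\Lambda=O(h^2\ln n)$ and $1+\Lambda\le\ln^3n$. Hence $(1+\Lambda)^h\le E^3\ln^3n$. The left side of the second inequality is therefore at most $84\,\varepsilon h\ln^3n/E\le\varepsilon/2$.

Finally, (6) follows from
$$\frac1\tau=\frac{64h^2KL^3}{\eta^2}\le512h^5(\rho/\varepsilon)^2s^7E^{13},\qquad
\frac{s^2L}{\eta^2}\le2h(\rho/\varepsilon)^2s^7E^{12}.\qquad∎$$

The next lemma applies the standard log-determinant inequality of online learning (see, e.g., [23]) to polynomials.

**Lemma 3.** *Let $\mathcal F_0,\dots,\mathcal F_r$ be finite families of real polynomials of degree at most $h$. Suppose that the squares of all their coefficients sum to at most $B$. Put $Q_l(y)=\sum_{f\in\mathcal F_l}f(y)^2$. Then*
$$\sum_{l=0}^r\sum_{f\in\mathcal F_l}\ \sup_{|y|\le1}\frac{f(y)^2}{1+Q_0(y)+\dots+Q_l(y)}\le(h+1)\ln(1+B).$$

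*Proof.* Write $f(y)=\langle z_f,\phi(y)\rangle$ with $\phi(y)=(1,y,\dots,y^h)$. Define
$$G_{-1}=\frac{I}{h+1},\qquad G_l=G_{l-1}+\sum_{f\in\mathcal F_l}z_fz_f^{\mathsf T}.$$
For $|y|\le1$, the denominator in the lemma is at least $\phi(y)^{\mathsf T}G_l\phi(y)$. By the Cauchy–Schwarz inequality, the supremum is at most $z_f^{\mathsf T}G_l^{-1}z_f$.

Applying $1-a\le-\ln a$ to the eigenvalues of $G_l^{-1}G_{l-1}$ gives
$$\sum_{f\in\mathcal F_l}z_f^{\mathsf T}G_l^{-1}z_f=\operatorname{tr}(I-G_l^{-1}G_{l-1})\le\ln\det G_l-\ln\det G_{l-1}.$$
The right side telescopes. Since $\operatorname{tr}G_r\le1+B$, we have $\det G_r\le\big(\frac{1+B}{h+1}\big)^{h+1}$, and the lemma follows. ∎

### C. Lemma 4 and its proof

In this subsection and the next, we condition on $e$. This does not change the law of $x$.

A *history* is a sequence $\omega=(j_1,\dots,j_t)$, with $0\le t<L$, in which each index is active when it is selected. Steps 1 and 3 do not use $b$. Hence the objects $T,V,J,u_j$ after step 1 of iteration $t+1$ are determined by $A$, the parameters and $\omega$. We refer to them as the objects *at* $\omega$.

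Define
$$\zeta=\max_\omega\max_{j\in J}|\langle u_j,Te\rangle|\le\|e\|,\qquad
\Delta=\zeta+\nu M,\qquad
\xi(\omega)=\max_{i\in S}M_i\|Ta_i\|,$$
where an empty maximum is zero. The *leader* of $\omega$ is the smallest $i\in S$ attaining $\xi(\omega)$. Call $\omega$ *live* if $\xi(\omega)>2\Delta/\eta$.

None of these notions depends on $g=(g_i)_{i\in S}$. By Lemma 1, every prefix of a live history is live. The leader of a live history is active, since $\xi(\omega)>\nu M$.

At a live history, define the *score* of $j\in J$ by
$$\psi_j=\frac{\langle u_j,Tb\rangle}{\xi(\omega)}
=\sum_{i\in S\cap J}\frac{M_i\|Ta_i\|}{\xi(\omega)}\langle u_j,u_i\rangle\,g_i+r_j. \tag{7}$$
The term $r_j$ collects the noise and the inactive columns of $S$, so
$$|r_j|\le\Delta/\xi(\omega)<\eta/2.$$
Step 2 selects $j$ with probability proportional to $\psi_j^{2h}$. Call the selection *strong* if $|\psi_j|\ge\eta$.

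The following lemma is the core of the analysis. It says that a run of strong selections reveals little about any single amplitude. The sum it bounds is the quantity behind maximal leakage, which is used to control adaptivity in [24]; see also [25].

**Lemma 4.** *Fix $i\in S$ and the values $g_l$ for $l\ne i$. Let $\mathcal H_i$ be the set of live histories at which $i$ is active. For $\omega\in\mathcal H_i$, let $P_y(\omega)$ be the probability, when $g_i=y$, that the run begins with the selections $\omega$ and that all of them are strong. Then, for each $t<L$,*
$$\sum_{\omega\in\mathcal H_i,\ |\omega|=t}\ \sup_{|y|\le1}P_y(\omega)\le21(1+\Lambda)^h .$$

*Proof.* The set $\mathcal H_i$ is closed under taking prefixes. We bound the contribution of one selection, then of a block of selections, and then of a whole history.

*One selection.* At $\omega\in\mathcal H_i$, formula (7) reads $\psi_j(y)=\alpha_jy+c_j$, where $\alpha_j$ and $c_j$ do not depend on $y$ and
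$$|\alpha_j|\le|\langle u_j,u_i\rangle|,\qquad|\alpha_j|+|c_j|\le2s.$$
Call $j\in J$ *near* if $|\langle u_j,u_i\rangle|\ge\theta$. Call it *far* if it is not near and $|c_j|\ge\eta/2$. Any other index has $|\psi_j(y)|<\theta+\eta/2<\eta$, so its selection is never strong.

For far $j$ we have $|\alpha_jy|\le\theta\le|c_j|/(4hL)$. Therefore
$$\frac{c_j^{2h}}{1+1/L}\le\Big(1-\frac1{2L}\Big)c_j^{2h}\le\psi_j(y)^{2h}\le\exp\Big(\frac1{2L}\Big)c_j^{2h}. \tag{8}$$
Put
$$F=\frac{\eta^{2h}}L+\sum_{j\text{ far}}c_j^{2h},\qquad
\pi_j=\frac{c_j^{2h}}F\ \ (j\text{ far}),\qquad
q_j(y)=\frac{\psi_j(y)^{2h}}F\ \ (j\text{ near}),$$
and let $Q(y)=\sum_{j\text{ near}}q_j(y)$. The numbers $\pi_j$ do not depend on $y$, and their sum is at most $1$.

Let $Z(y)=\sum_{j\in J}\psi_j(y)^{2h}$. If a strong selection is possible at $y$, then $Z(y)\ge\eta^{2h}$. Together with (8), this gives
$$F\,(1+Q(y))\le(1+2/L)\,Z(y).$$
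Hence the probability of making the strong selection $j$ is at most $\exp(3/L)$ times
$$\frac{\pi_j}{1+Q(y)}\quad\text{if $j$ is far},\qquad\frac{q_j(y)}{1+Q(y)}\quad\text{if $j$ is near}. \tag{9}$$

Consider a sequence of consecutive near or far selections, each made at a history in $\mathcal H_i$. Define its *value* as the supremum over $|y|\le1$ of the product of its factors (9). Since $\exp(3)<21$, it suffices to show that the histories of length $t$ in $\mathcal H_i$ that consist of such selections have total value at most $(1+\Lambda)^h$.

*One block.* A *block* consists of zero or more far selections followed by one near selection. We claim that the blocks starting at any given $\omega_0\in\mathcal H_i$ have total value at most $\Lambda$.

Consider an auxiliary random walk $\omega_0,\omega_1,\dots,\omega_r$. At its current history it appends the far index $j$ with probability $\pi_j$. It stops with the remaining probability, and it also stops if the move would leave $\mathcal H_i$. Its law does not depend on $y$, and $r<L$.

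Write $q_{l,j}$ and $Q_l$ for the functions $q_j$ and $Q$ at $\omega_l$. The factors $\pi_j$ can be taken outside the suprema, so the total value of the blocks equals
$$\mathbb E\sum_{l=0}^r\ \sum_{j\text{ near at }\omega_l}\ \sup_{|y|\le1}\frac{q_{l,j}(y)}{\prod_{l'=0}^l(1+Q_{l'}(y))}. \tag{10}$$
The denominator is at least $1+Q_0(y)+\dots+Q_l(y)$.

Each $q_{l,j}$ is the square of the polynomial $(\alpha_jy+c_j)^h/\sqrt F$. The squared coefficients of this polynomial sum to at most
$$(|\alpha_j|+|c_j|)^{2h}/F\le L(2s/\eta)^{2h}.$$
There are at most $nL$ such polynomials along the walk. By Lemma 3, the sum in (10) is at most $\Lambda$ for every outcome of the walk. This proves the claim.

*A whole history.* Every near selection multiplies $w_i$. By Lemma 1, a history contains at most $h$ of them. It thus splits uniquely into $a\le h$ blocks and a final, possibly empty, sequence of far selections. Its value is at most the product of the values of these pieces.

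By (9), the far sequences with a given start and a given length have total value at most $1$. Sum first over the final piece, and then over the blocks from last to first. The total value is at most
$$\sum_{a=0}^h\Lambda^a\le(1+\Lambda)^h.\qquad∎$$

### D. Lemma 5 and its proof

**Lemma 5.** *For every $A$ and every fixed $e$, with probability at least $1-\varepsilon$ the final matrix $T$ satisfies*
$$M_i\|Ta_i\|\le2\Delta/\eta\qquad\text{for all }i\in S. \tag{11}$$

*Proof.* Suppose that (11) fails. Then every history reached in the run is live.

By (7), a strong selection $j$ satisfies $\sum_{i\in S\cap J}|\langle u_j,u_i\rangle|>\eta/2$. Hence some $i\in S\cap J$ has $|\langle u_j,u_i\rangle|>\eta/(2s)\ge\theta$, and its weight is multiplied. By Lemma 1, this can happen in at most $sh<L$ iterations.

So the run reaches a live history $\omega$ by strong selections only, and then either stops or makes a selection that is not strong. Let $i$ be the leader of $\omega$. We distinguish two cases.

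*Case 1: $|\psi_i|\ge K^2\eta$.* The run does not stop at $\omega$. Given $g$ and $\omega$, the probability of a selection that is not strong is at most
$$\frac{n\eta^{2h}}{(K^2\eta)^{2h}}=n^{-3}.$$
Summing over the iterations, this case has probability at most $Ln^{-3}\le\varepsilon/2$.

*Case 2: $|\psi_i|<K^2\eta$.* Fix $i$, and condition on $g_l$ for $l\ne i$. At a live history with leader $i$, formula (7) gives $\psi_i=g_i+c_i(\omega)$, where $c_i(\omega)$ does not depend on $g_i$. The conditional probability that this case occurs with leader $i$ is therefore at most
$$\sum_{\substack{\omega\in\mathcal H_i\\ \text{with leader }i}}\int_{-1}^1\rho\,P_y(\omega)\,\mathbf 1\{|y+c_i(\omega)|<K^2\eta\}\,dy
\le2\rho K^2\eta\sum_{\omega\in\mathcal H_i}\sup_{|y|\le1}P_y(\omega).$$
Apply Lemma 4 to each of the $L$ lengths, and then sum over $i\in S$. This case has probability at most $42\rho sLK^2\eta(1+\Lambda)^h$, which is at most $\varepsilon/2$ by (5). ∎

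### E. Proof of Theorem 1

Assume that (11) holds, and put $\beta=\max_{j\in C}\|Ta_j\|$. Every index outside $C$ has $\|Ta_j\|\ge\beta$. The subspace $U=\operatorname{range}(A_C)$ has dimension $k$. For $y=A_Cz\in U$, we have
$$\|Ty\|\le\beta\sqrt k\,\|z\|\le\beta\sqrt{k/\lambda_k}\,\|y\|. \tag{12}$$

1) Suppose that $\beta^2\le\nu\lambda_k/k$. By (12), at least $k$ singular values of $T$ are at most $\sqrt\nu$. The others are at most $1$, so $2^{-N}\le\nu^{k/2}$. Lemma 1 and $\ln(2/\nu)\le2\ln(1/\nu)$ then give $k\le24\ln2/\tau$. This contradicts (6). Hence $\beta^2>\nu\lambda_k/k$.

Since $e=0$, we have $\Delta=\nu M$. Also $4/\eta^2\le k$ by (6). For $i\in S$, inequality (11) and the assumption on $\nu$ give
$$\|Ta_i\|^2\le\frac{4\nu^2R^2}{\eta^2}\le k\nu^2R^2\le\frac{\nu\lambda_k}k<\beta^2 .$$
Thus $S\subseteq C$. The columns of $A_C$ are independent, so $\hat x=x$.

2) By Lemma 1 and (6), $\operatorname{rank}(I-T)\le N<k$. Hence $T$ fixes a nonzero vector of $U$, and (12) gives $\beta\ge\sqrt{\lambda_k/k}$. By (11),
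$$\|x_{\overline C}\|_1\le\sum_{i\in S\setminus C}M_i\le\frac{2s\Delta}\eta\sqrt{\frac k{\lambda_k}} .$$
On $C$ we have $\hat x-x=A_C^\dagger(Ax_{\overline C}+e)$. Using $\|a_j\|\le1$, $\lambda_k\le1$ and $\Delta\le\|e\|+\nu M$, we obtain
$$\|\hat x-x\|\le\frac{2\|x_{\overline C}\|_1+\|e\|}{\sqrt{\lambda_k}}
\le\frac{5s\sqrt k}{\eta\lambda_k}\big(\|e\|+\nu M\big).$$
Finally, $5s/\eta\le\sqrt{k_0}\le\sqrt k$ by (6). ∎

### F. Proof of Corollary 1

Since $\delta_k<1$, all columns have norm at most $\sqrt2$. Divide $A$ and $b$ by $\sqrt2$. Then $\|a_j\|\le1$ and $\lambda_k\ge(1-\delta_k)/2$, where $\delta_k$ refers to the original matrix.

Put $\varepsilon=1/E$ and $\rho=\sqrt{2\ln(2sE)}$. With probability at least $1-\varepsilon$, all entries satisfy $|x_i|\le\rho$. Conditionally on this event, the variables $x_i/\rho$, $i\in S$, are independent, and their densities are at most
$$\frac{\rho}{\sqrt{2\pi}\,(1-\varepsilon)}\le\rho.$$
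The conditioned signal is therefore $\rho$-smooth, with $R=s$.

For large $n$ we have $\rho^2\le E$ and $\rho/\varepsilon\le n$. Hence $k_0\le k$ and $\lambda_{k_0}\ge\lambda_k$. Apply part 1 of Theorem 1 with list size $k_0$ and $\nu=(1-\delta_k)/(2k_0^2s^2)$. The cost bound follows from (3). ∎

### G. Proof of Theorem 2

Put $z=(L+3)\ln n\le3L\ln n$. There are at most $n^L$ histories, and the objects at each of them do not depend on $e$.

For a fixed history and $j\in J$, the variable $\langle u_j,Te\rangle$ is Gaussian with variance at most $\sigma^2$. Its absolute value exceeds $\sigma\sqrt{2z}$ with probability at most $2\exp(-z)$. We also use the bound [26]
$$\Pr\{\chi_d^2>d+2\sqrt{dz}+2z\}\le\exp(-z).$$
By a union bound, except with probability $n^L(2n+1)\exp(-z)\le1/n\le\varepsilon$, we have
$$\zeta\le\sigma\sqrt{2z},\qquad\|P_Ve\|^2\le\sigma^2(2\dim V+3z)\ \text{ at every history}. \tag{13}$$
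By Lemma 5, (11) and (13) hold together with probability at least $1-2\varepsilon$. On this event, $\Delta\le\sigma(\sqrt{2z}+1)\le2\sigma\sqrt z$.

Since $(I-T)Ax\in V$, inequality (11) gives
$$\|Ax-P_VAx\|\le\|TAx\|\le\sum_{i\in S}M_i\|Ta_i\|\le\frac{4s\sigma\sqrt z}\eta .$$
The vector $A\tilde x$ is the projection of $P_Vb$ onto the range of $A$, which contains $Ax$. Therefore
$$\begin{aligned}
\|A\tilde x-Ax\|^2&\le\|P_Vb-Ax\|^2=\|P_Ve\|^2+\|Ax-P_VAx\|^2\\
&\le\sigma^2\Big(\frac{12\ln(2/\nu)}\tau+\frac{57s^2L\ln n}{\eta^2}\Big)\le\sigma^2k_0\ln(2/\nu),
\end{aligned}$$
where we used Lemma 1, (6) and $\ln(2/\nu)>1$. ∎

## References

[1] D. L. Donoho, "Compressed sensing," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[2] E. J. Candès and T. Tao, "Decoding by linear programming," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[3] D. L. Donoho and M. Elad, "Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization," *Proc. Natl. Acad. Sci.*, vol. 100, 2003.

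[4] T. T. Cai and A. Zhang, "Sparse representation of a polytope and recovery of sparse signals and low-rank matrices," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[5] T. Blumensath and M. E. Davies, "Iterative hard thresholding for compressed sensing," *Appl. Comput. Harmon. Anal.*, vol. 27, 2009.

[6] S. Foucart, "Hard thresholding pursuit: an algorithm for compressive sensing," *SIAM J. Numer. Anal.*, vol. 49, 2011.

[7] Y. Zhang, M. J. Wainwright, and M. I. Jordan, "Lower bounds on the performance of polynomial-time algorithms for sparse linear regression," *COLT*, 2014.

[8] A. Gupte, N. Vafa, and V. Vaikuntanathan, "Sparse linear regression and lattice problems," *TCC*, 2024.

[9] C. Song and S.-T. Xia, "Alternating direction algorithms for $\ell_0$ regularization in compressed sensing," arXiv:1604.04424, 2016.

[10] M. Mohamed, F. Malgouyres, V. Emiya, and C. Chaux, "Straight-through meets sparse recovery: the support exploration algorithm," arXiv:2301.13584.

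[11] J. A. Tropp, "On the conditioning of random subdictionaries," *Appl. Comput. Harmon. Anal.*, vol. 25, 2008.

[12] E. J. Candès and Y. Plan, "Near-ideal model selection by $\ell_1$ minimization," *Ann. Statist.*, vol. 37, 2009.

[13] J. Kelner, F. Koehler, R. Meka, and D. Rohatgi, "On the power of preconditioning in sparse linear regression," *FOCS*, 2021.

[14] J. Kelner, F. Koehler, R. Meka, and D. Rohatgi, "Feature adaptation for sparse linear regression," *NeurIPS*, 2023.

[15] M. Kocaoglu, K. Shanmugam, A. G. Dimakis, and A. Klivans, "Sparse polynomial learning and graph sketching," *NeurIPS*, 2014.

[16] G. Chandrasekaran, R. Meka, and K. Stavropoulos, "Sparse linear regression is easy on random supports," arXiv preprint, 2025.

[17] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *J. Comput. Syst. Sci.*, vol. 65, 2002.

[18] M. Hardt and A. Moitra, "Algorithms and hardness for robust subspace recovery," *COLT*, 2013.

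[19] K. L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," *J. ACM*, vol. 42, 1995.

[20] M. Hopkins, D. Kane, S. Lovett, and G. Mahajan, "Point location and active learning: learning halfspaces almost optimally," *FOCS*, 2020.

[21] F. McSherry and K. Talwar, "Mechanism design via differential privacy," *FOCS*, 2007.

[22] D. A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time," *J. ACM*, vol. 51, 2004.

[23] E. Hazan, A. Agarwal, and S. Kale, "Logarithmic regret algorithms for online convex optimization," *Mach. Learn.*, vol. 69, 2007.

[24] A. R. Esposito, M. Gastpar, and I. Issa, "Generalization error bounds via Rényi-, $f$-divergences and maximal leakage," *IEEE Trans. Inf. Theory*, vol. 67, 2021.

[25] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth, "Generalization in adaptive data analysis and holdout reuse," *NeurIPS*, 2015.

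[26] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," *Ann. Statist.*, vol. 28, 2000.
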